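# Competitive Coevolution Solves Concave–Convex Games from Pass/Fail Outcomes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary test-based problem, an encounter between a design and a test reveals only who won. Lehre and Lin proved that a coevolutionary algorithm (CoEA) can cope with such payoffs on the DIAGONAL benchmark, and asked when a CoEA finds an optimum in polynomial time. We answer this for a general class of problems.

Let the outcome be the sign of an unknown Lipschitz concave–convex function on two convex bodies, with non-zero value. Starting from one clear win and one clear loss, a CoEA with a hall of fame finds an *exact* maximin optimum with high probability. Its runtime is polynomial in the dimension and in the *logarithm* of the inverse margin. Coevolution is necessary on this class: fixed or random tests need exponential time, and even checking a given design against all tests needs exponential time. The main tool is a lemma showing that an arms race along a straight line makes geometric progress.

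## 1 Introduction

Hillis [12] proposed evolving designs together with the tests that try to break them. In the binary version of this setting, $g(x,y)=1$ if design $x$ passes test $y$, and $g(x,y)=0$ otherwise. We seek a design that passes every test. The payoff is constant near almost every pair, and two designs that fail the same test cannot be compared. Moreover, the tests that defeat a nearly correct design may be exponentially rare. A test population that loses track of them receives no further signal, which is known as disengagement [7].

Lehre and Lin [17] began the runtime analysis of this setting with DIAGONAL, where a bit string $x$ passes $y$ if $|y|_1\le|x|_1$. They showed that a $(1,\lambda)$-CoEA approximates the optimum in polynomial time, whereas the $(1,\lambda)$-EA does not. They later showed that a population-based CoEA finds the optimum of the same game [18]. Other analyses concern the real-valued BILINEAR game [16] and impartial combinatorial games [3]. Rosin and Belew [22] give general guarantees for competitive learning, but assume a subroutine that finds a strategy defeating given opponents.

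On the solid cube, the strategies that beat a given opponent in DIAGONAL form a convex set. Convexity of this kind is also what yields pure maximin optima in Sion's theorem [24]. However, the standard methods of convex optimisation need more than pass/fail outcomes. Cutting-plane methods for concave–convex games use gradients [14]. Cutting-set methods for robust optimisation use an oracle for the worst test [20]. Optimisation with a membership oracle needs a feasible point to begin with [15]. The scenario approach uses on the order of $1/\varepsilon$ random tests to reach failure rate $\varepsilon$ [6], and its acceleration by importance sampling relies on known structure [2].

This leaves two research questions:

1. Is convexity enough for a CoEA to find an optimum in polynomial time from binary outcomes?
2. Do the tests have to evolve for this to be possible?

#### Our Contributions

We answer both questions affirmatively for the games obtained by thresholding a concave–convex payoff.

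- Given a margin $\rho$, one won encounter and one lost encounter, a CoEA finds an exact maximin optimum in time polynomial in the dimension and $\log(1/\rho)$ (Theorem 5 and Corollary 1). No differentiability is needed. To our knowledge, no algorithm of any kind was known to achieve this from binary outcomes.
- An approximate version holds under conditions on $g$ alone, with no underlying real-valued payoff (Theorem 6).
- Every algorithm whose tests do not adapt needs exponential time. With $m$-dimensional tests, a polynomial-time algorithm must renew its tests $\Omega((m/\log m)^{1/3})$ times (Theorem 3).
- Deciding whether a given design passes all tests takes exponential time (Theorem 4). Thus the worst-test oracle of earlier methods cannot be simulated.

The algorithm combines the hall of fame [23], reduced virulence [7], survival by a minimal criterion [5], and the cutting scheme of Bertsimas and Vempala [4]. It chooses steps so that a fixed fraction of a population survives, as in subset simulation [1]. There the successive sets are nested. Here they are not, and Lemma 2 shows that they shrink geometrically nonetheless.

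## 2 Preliminaries

Designs lie in a convex body $\mathcal X\subset\mathbb R^n$ and tests in a convex body $\mathcal Y\subset\mathbb R^m$. Membership in these bodies can be checked. We put $d=\max\{n,m\}$ and scale both bodies to diameter at most $1$, so that each lies in a unit cube. We write $B(z,r)$ for an open Euclidean ball and $\operatorname{vol}$ for Lebesgue measure. Runtime counts evaluations of $g$, membership checks and arithmetic operations on reals.

### 2.1 Threshold Games

Let $g:\mathcal X\times\mathcal Y\to\{0,1\}$. We say that $x$ *beats* $y$ if $g(x,y)=1$, and that $y$ beats $x$ otherwise. For a strategy $a$ of either side, $W(a)$ is the set of opposing strategies that beat $a$. The strategy is *perfect* if $W(a)=\emptyset$. The game is *convex* if every $W(a)$ is convex.

As in [17], a pair $(x^*,y^*)$ is a *maximin optimum* if
$$g(x,y^*)\le g(x^*,y^*)\le g(x^*,y)\qquad\text{for all }x,y.$$
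For binary $g$, this holds exactly when $x^*$ or $y^*$ is perfect.

**Definition 1.** Let $u:\mathcal X\times\mathcal Y\to\mathbb R$ be concave in $x$, convex in $y$, and $1$-Lipschitz in each argument. The indicator of $\{u\ge0\}$, or of $\{u>0\}$, is a *threshold game*. Its *value* is $v=\max_x\varphi(x)$, where $\varphi(x)=\min_y u(x,y)$.

The algorithm sees only $g$, never $u$. Threshold games are convex, and $\varphi$ is concave and $1$-Lipschitz. A design with $\varphi(x)>0$ is perfect. By the minimax theorem [24], exchanging the two sides gives a threshold game of value $-v$.

The class contains the sign of every bi-affine payoff. It also contains the games of [17] on the cube $[0,1]^n$, after rescaling:

- DIAGONAL has $u=|x|_1-|y|_1$ and value zero. Restricting tests to $[0,1-\varepsilon]^n$ makes the value positive, and the perfect designs are then those with $|x|_1\ge(1-\varepsilon)n$.
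- GENERAL-BOUNDARY has the passing condition $|y|_1\le h(|x|_1)$. If $h\in C^2$ and $h'>0$, take $u=e^{-A|y|_1}-e^{-Ah(|x|_1)}$ with any positive $A\ge\max h''/(h')^2$.

**Definition 2.** A *$\rho$-start* consists of pairs $(x^+,y^+)$ and $(x^-,y^-)$ such that
$$u(x^+,y^+)\ge\rho,\qquad u(x^-,y^-)\le-\rho,\qquad B(x^+,\rho)\subseteq\mathcal X,\qquad B(y^-,\rho)\subseteq\mathcal Y.$$

Some initial signal is unavoidable. For a hidden $b\in\{\pm1\}^n$, the payoff $\langle b,x\rangle/n-1/2$ on $[-1,1]^n$ has value $1/2$, but by (1) below it takes exponential time to see a single win. Corollary 1 shows that random initialisation suffices whenever it produces both outcomes.

Throughout, $\rho=2^{-\ell}$ for an integer $\ell$ with $2^\ell\ge10^6d^2\ell$. This loses no generality, since increasing $\ell$ only weakens our hypotheses.

### 2.2 Convex Geometry Toolbox

**Theorem 1 (Sampling [9, 19]; see also [8, 13]).** There is a randomised procedure with the following guarantee. Its input is a membership oracle for a convex set $K$ of dimension at most $d$ and diameter at most $1$, a ball $B(z,r)\subseteq K$, and $\beta>0$. In time polynomial in $d$, $\log(1/r)$ and $\log(1/\beta)$, it returns a point whose law is within total variation distance $\beta$ of the uniform law on $K$.

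In evolutionary terms, such a procedure is neutral evolution from the ancestor $z$. It mutates, discards mutants outside $K$, and adapts the mutation covariance to the survivors.

**Theorem 2 (Robust Grünbaum inequality [4], extending [11]).** Suppose the uniform distribution on a convex body $K$ has mean zero and identity covariance. Then every halfspace containing a point $c$ contains at least a fraction $1/e-\|c\|$ of the volume of $K$.

We also use Hoeffding's inequality. In particular, for uniform $b\in\{\pm1\}^q$ and fixed $y\in[-1,1]^q$,
$$\Pr\big(|\langle b,y\rangle|\ge\gamma q\big)\le2e^{-\gamma^2q/2}.\tag{1}$$

**Lemma 1.** Let $Z\in\{\mathcal X,\mathcal Y\}$ contain a ball of radius $\rho$. Let $f$ be concave and $1$-Lipschitz on $Z$, with $\max f\ge\alpha$ for some $\alpha\in(0,1]$. Then:

1. $\operatorname{vol}Z\ge\rho^{2d}$ and $\operatorname{vol}\{f>0\}\ge(\alpha\rho^2)^d$.
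2. $\operatorname{vol}\{|f|\le t\}\le2dt/\alpha$ for all $t>0$.
3. $\operatorname{vol}\{p\in K:B(p,t)\not\subseteq K\}\le2d^2t$ for all convex $K\subseteq Z$ and $t>0$.

All proofs appear after the references.

## 3 Fixed Tests cannot Solve Threshold Games Efficiently

A *$\kappa$-stage algorithm with budget $M$* names at most $M$ tests in each of $\kappa$ stages. After each stage it may evaluate arbitrarily many designs against the tests named so far. Finally it outputs a list of at most $M$ designs. Any EA that uses a fixed test suite, or fresh tests from a fixed distribution, is a one-stage algorithm, since its tests can be drawn in advance.

**Theorem 3.** For all $n,\kappa\ge1$ there is a distribution over threshold games with $m=(\kappa+1)n$, value at least $\rho=1/\mathrm{poly}(m)$ and a common $\rho$-start, with the following property. The output of any $\kappa$-stage algorithm with budget $M$ contains a perfect design with probability at most
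$$M2^{-n}+2\kappa^2M\exp\Big(-\frac{n}{2(2\kappa+3)^2}\Big).$$

One stage therefore needs budget $e^{\Omega(n)}$, and a polynomial budget needs $\Omega((m/\log m)^{1/3})$ stages. The construction adapts Nemirovski's lower bound for parallel convex optimisation [21].

The obvious adaptive approach is to search for a counterexample to each candidate design. This also fails.

**Theorem 4.** There are threshold games $g_b$, for $b\in\{\pm1\}^q\cup\{0\}$, with $n=1$, $m=q+1$, value at least $\rho=1/\mathrm{poly}(q)$ and a common $\rho$-start, with the following property. One fixed design is perfect in $g_0$ and in no other $g_b$. Yet $M$ adaptive evaluations distinguish $g_0$ from $g_b$, for uniform $b\in\{\pm1\}^q$, with advantage at most $2Me^{-q/72}$.

## 4 Competitive Coevolution Solves Threshold Games Efficiently

Our algorithm lets each side move only as far as the opposing population can follow. Its parameters, which we have not optimised, are
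$$\lambda=10^6d^2\ell,\quad T=30d\ell,\quad k=200d^2\ell,\quad J=60d^2\ell,\quad r=\rho^{240d^2},\quad\sigma=\rho^{7d},\quad\tau=\sigma^2.$$
Note that $\lambda\le1/\rho$.

The operator $\mathrm{Spread}(K,z)$ creates a population of $\lambda$ points by independent runs of Theorem 1, with ancestor $z$, radius $r$ and $\beta=\rho^5$. A run that exceeds its time bound or ends outside $K$ returns $z$.

**Algorithm 1: $\mathrm{Generation}(K,z,a,b)$**

*Require:* a strategy $a$, a target $b$ on the same side, a convex set $K\subseteq W(a)$, and $z\in K$.

1. Set $Q:=\mathrm{Spread}(K,z)$.
2. Write $a_s=a+s(b-a)$. Call $s\in[0,1]$ *supported* if at least $3\lambda/4$ members of $Q$ beat $a_s$.
3. If $1$ is supported, set $s:=1$. Otherwise bisect $[0,1]$ $J$ times to find a supported $s\in2^{-J}\mathbb Z$ such that $s+2^{-J}$ is unsupported.
4. Return $a_s$ and the mean of the members of $Q$ that beat $a_s$.

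The bisection is well defined because $0$ is supported. It does not require monotonicity.

**Algorithm 2: Hall-of-Fame CoEA**

*Require:* a $\rho$-start.

1. Set the champion design $x:=x^-$, the ancestors $w:=y^-$ and $z:=x^+$, and the hall of fame $H:=\{y^+\}$.
2. For $T$ rounds, with $D:=\bigcap_{y\in H}W(y)$:
   - **Phase 1.** Let $a:=x$, and let the target $c$ be the mean of $\mathrm{Spread}(D,z)$. Repeat $(x,w):=\mathrm{Generation}(W(x),w,x,c)$ until $x=c$, but at most $k$ times.
   - If $x\ne c$, **return** $x+\tau(c-a)$, or $x$ if that point is outside $\mathcal X$.
   - **Phase 2.** Set $(y,z):=\mathrm{Generation}(D,z,y^+,w)$ and add $y$ to $H$.
3. Return $x$.

In Phase 1 the champion moves towards the centre of the design population, and the tests follow it. Either they arrive with a counterexample $w$ to the target, or the champion has come very close to a perfect design. In Phase 2 the counterexample is blended with the easy test $y^+$, so that most of the design population survives it.

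In Lemmas 3–7 we treat the output of $\mathrm{Spread}(K,z)$ as exactly uniform whenever $B(z,r)\subseteq K$. The proof of Theorem 5 accounts for the difference.

### 4.1 Characteristic Lemma for Arms Races on a Line

While the champion moves, it learns to pass some tests and starts failing others. One might therefore expect the race to last exponentially long. Convexity rules this out.

**Lemma 2.** In a convex game, let the designs $x_0,\dots,x_k$ lie on a line in this order, and let $\gamma\in(0,1)$. Suppose that
$$\operatorname{vol}\big(W(x_i)\setminus W(x_{i+1})\big)\ge\gamma\operatorname{vol}W(x_i)\qquad\text{for all }i<k.$$
Then $\operatorname{vol}W(x_{k-1})\le(1-\gamma)^{k-1}/\gamma$.

The reason is that each test is passed on an interval of the line. A test that is passed and then forgotten is never passed again, so all gains come from tests that have beaten every champion so far.

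**Lemma 3.** Consider a call $\mathrm{Generation}(K,z,a,b)$ in a convex game, with $B(z,r)\subseteq K$ and $\operatorname{vol}K\ge\rho^{230d^2}$. Let $(a',z')$ be its output and $K'=K\cap W(a')$. With probability at least $1-\rho^4$, both of the following hold.

1. $\operatorname{vol}K'\ge0.7\operatorname{vol}K$ and $B(z',r)\subseteq K'$.
2. If $a'\ne b$, there is $a''\in[a',b]$ with $\|a''-a'\|\le2^{-J}$, $W(a')\setminus W(a'')\ne\emptyset$, and
$$\operatorname{vol}K'\le0.8\operatorname{vol}K+\operatorname{vol}\big(W(a')\setminus W(a'')\big).\tag{2}$$

The first statement prevents disengagement, and the second forces progress. We call a generation *bad* if it satisfies the hypotheses of Lemma 3 but not its conclusions.

### 4.2 Phase 1

We call a target $c$ *central* if $\operatorname{vol}(D\cap C)\le0.7\operatorname{vol}D$ for every convex set $C$ with $c\notin C$.

**Lemma 4.** Let $c$ be the mean of $\lambda$ independent uniform points of a convex set $D\subseteq\mathcal X$ of positive volume. Then $c$ is central with probability at least $1-1/3600$. Moreover, $\Pr(c\in A)\le\lambda^d\operatorname{vol}A/\operatorname{vol}D$ for every measurable $A$.

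In Lemmas 5–7, $g$ is a threshold game with $v\ge\rho$ and a $\rho$-start. Since $D$ contains every perfect design, Lemma 1 gives
$$\operatorname{vol}D\ge\operatorname{vol}\{\varphi>0\}\ge\rho^{3d}.\tag{3}$$

To obtain an exact optimum, we must exclude paths that only graze the set of perfect designs. Given the starting point $a$, let $\psi(c)=\max_{p\in[a,c]}\varphi(p)$. We call $c$ *degenerate* if $|\varphi(c)|\le\sigma$ or $|\psi(c)|\le\tau$.

**Lemma 5.** If $\varphi(a)\le-\sigma$, then the degenerate targets have volume at most $6d\sigma/\rho$.

**Lemma 6.** Suppose Phase 1 begins with $\varphi(a)\le-\sigma$ and $B(w,r)\subseteq W(a)$. Suppose also that $c$ is not degenerate and no generation is bad. Then either the phase ends with $x=c$ and $B(w,r)\subseteq W(c)$, or the algorithm returns a perfect design.

This alternative is how the algorithm avoids Theorem 4. It may fail to decide whether $c$ is perfect, but only by finding a perfect design on the way.

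### 4.3 Phase 2

**Lemma 7.** Suppose Phase 2 begins with $B(z,r)\subseteq D$ and $w\in W(c)$, and its generation is not bad. Let $(y,z')$ be the output and $D'=D\cap W(y)$. Then $B(z',r)\subseteq D'$. If $c$ is central, then $\operatorname{vol}D'\le0.85\operatorname{vol}D$.

By (3), the set $D$ cannot keep shrinking in this way. This gives the main result.

**Theorem 5.** Let $g$ be any threshold game with value $v\ge\rho$. Given a $\rho$-start, Algorithm 2 runs in time polynomial in $d$ and $\log(1/\rho)$. With probability at least $1-\rho$, it returns a design that passes every test in $\mathcal Y$.

**Corollary 1.** Let $g$ be a threshold game with $|v|\ge\rho$.

1. Given a $\rho$-start, run Algorithm 2 once as stated and once with the sides exchanged. With probability at least $1-\rho$, the two outputs form a maximin optimum.
2. Suppose instead that $\mathcal X$ and $\mathcal Y$ contain balls of radius $\rho$ and can be sampled uniformly, and that a uniform pair gives each outcome with probability at least $p_0\ge\rho$. With random initialisation and restarts, the expected time until a maximin optimum is output is $O(1/p_0)+\mathrm{poly}(d,\log(1/\rho))$.

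For approximate solutions, the hidden function $u$ is not needed.

**Theorem 6.** Let $g$ be a convex game whose perfect designs have volume at least $\rho^{3d}$. Suppose that
$$\operatorname{vol}\big(W(a)\setminus W(a')\big)\le\|a-a'\|/\rho$$
for all strategies $a,a'$ of the same side. Start Algorithm 2 with $B(x^+,\rho)\subseteq W(y^+)$ and $B(y^-,\rho)\subseteq W(x^-)$. With probability at least $1-\rho$, within time $\mathrm{poly}(d,\log(1/\rho))$, some champion passes all but a fraction $\rho$ of the tests.

## 5 Discussion and Conclusion

The advantage of coevolution seen on DIAGONAL holds for all concave–convex games with a margin and an initial signal. On this class, coevolving tests give an exact optimum in polynomial time, while fixed tests need exponential time. Each heuristic has a definite role in the proof. Limiting moves to what the opponents can follow prevents disengagement. Moving along straight lines makes the arms race short. The hall of fame preserves progress between rounds.

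The results concern real-valued search spaces and a new algorithm, so they do not subsume the bit-string analyses of [17, 18]. The degree of our polynomial is large, and exact optima of games with value zero are not covered. It remains open whether a standard evolution strategy, such as CMA-ES [10], achieves a similar bound when combined with the step rule of Algorithm 1. The proof of Lemma 2 works for any probability measure on any test space, which suggests looking for discrete test spaces where neutral evolution mixes rapidly.

## Omitted Proofs

We use the following observation twice. Let $A'\subseteq A$ be measurable subsets of $\mathcal X$ or $\mathcal Y$, and let $\theta\in(0,1)$. If a contraction $p\mapsto(1-\theta)p+\theta z$ maps $A$ into $A'$, then
$$\operatorname{vol}(A\setminus A')\le\big(1-(1-\theta)^d\big)\operatorname{vol}A\le d\theta.\tag{4}$$

### Proof of Lemma 1

Choose $z\in Z$ with $f(z)\ge\alpha$.

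(1) The body $Z$ contains a cube of side $2\rho/\sqrt d\ge2\rho^2$. By the Lipschitz condition, $f\ge\alpha/2$ on $z+\frac\alpha2(Z-z)$, and this set contains a cube of side $\alpha\rho^2$.

(2) Put $\theta=2t/\alpha$. The claim is trivial if $\theta\ge1$. Otherwise $f(p)\ge-t$ implies
$$f\big((1-\theta)p+\theta z\big)\ge-(1-\theta)t+2t>t.$$
Apply (4) with $A=\{f\ge-t\}$ and $A'=\{f>t\}$.

(3) If $p+dt\,e\in K$ for every signed coordinate vector $e$, then $B(p,t)\subseteq K$ by convexity. For fixed $e$, the set $\{p\in K:p+dt\,e\notin K\}$ meets each line parallel to $e$ in length at most $dt$. Since $Z$ lies in a unit cube, this set has volume at most $dt$. There are at most $2d$ choices of $e$. ∎

### Proof of Theorem 3

We describe the games before normalisation. Rescaling the two bodies and the payoff changes all margins and radii by factors polynomial in $m$.

Let $\mathcal X=[-4,4]^n$. A test is $y=(y_0,y_1,\dots,y_\kappa)$, where $y_0\in\mathbb R^n$ has $\|y_0\|_1\le1$ and $y_1,\dots,y_\kappa\in[-1,1]^n$. Draw $\xi,b_1,\dots,b_\kappa$ independently and uniformly from $\{\pm1\}^n$. With $\gamma=1/(2\kappa+3)$, define
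$$f_i(y)=\frac{\langle b_i,y_i\rangle}{n}-2i\gamma\quad(1\le i\le\kappa),\qquad f_{\kappa+1}(y)=-1+2\gamma\langle\xi,y_0\rangle,$$
$$u_i(x,y)=\langle x,y_0\rangle+\max_{j\le i}f_j(y)+1+\gamma.$$
The game is the indicator of $\{u\ge0\}$ for $u=u_{\kappa+1}$, which is affine in $x$ and convex in $y$.

Taking $y_i=-b_i$ for all $i\ge1$ makes $f_{\kappa+1}$ the largest term. Hence
$$\varphi(x)=\gamma+\min_{y_0}\langle x+2\gamma\xi,y_0\rangle=\gamma-\|x+2\gamma\xi\|_\infty.$$
The value is $\gamma$, and the signs of any perfect design determine $\xi$. The pair $(0,0)$ has payoff $1-\gamma$, and the pair $(-4e_1,(e_1/2,0,\dots,0))$ has payoff $-1-\gamma$. These pairs form a common start.

Call a test *$i$-typical* if $|\langle b_j,y_j\rangle|<\gamma n$ for all $i\le j\le\kappa$. For such a test,
$$f_i(y)>-(2i+1)\gamma\ge f_j(y)\qquad(i<j\le\kappa+1),$$
so $u(\cdot,y)=u_i(\cdot,y)$.

Fix the algorithm's random choices. Consider a modified run in which evaluations against tests of stage $i$ are answered using $u_i$. In this run the tests of stage $i$ depend only on $b_1,\dots,b_{i-1}$. By (1), every test of every stage $i$ is $i$-typical, except with probability $2\kappa^2Me^{-\gamma^2n/2}$. When this holds, the modified and real runs coincide. The output of the modified run is independent of $\xi$, so it contains a perfect design with probability at most $M2^{-n}$. ∎

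### Proof of Theorem 4

We again work before normalisation. Let $x\in[-4,4]$ and $y=(y_0,y_1)\in[-1,1]\times[-1,1]^q$. Let $g_b$ be the indicator of $\{u_b\ge0\}$, where
$$u_b(x,y)=xy_0+\max\{1,\,-6y_0-3\langle b,y_1\rangle/q\}.$$
The value is $1$, because $u_b(0,y)\ge1$ and $u_b(x,0)=1$. The pairs $(0,0)$ and $(-4,(1/2,0))$ have payoffs $1$ and $-1$, and form a common start.

The design $x=4$ is perfect for $b=0$, since $\max\{4y_0+1,-2y_0\}\ge1/3$. For $b\ne0$ it is not perfect, since $u_b(4,(-1,b))=-1$.

We have $u_b(x,y)<0$ exactly when
$$xy_0<-1\qquad\text{and}\qquad(x-6)y_0<3\langle b,y_1\rangle/q.$$
The first inequality forces $|y_0|>1/4$, and thus $|(x-6)y_0|>1/2$. If $|\langle b,y_1\rangle|<q/6$, the second inequality is then equivalent to $y_0>0$. Hence $g_b(\cdot,y)=g_0(\cdot,y)$ for all such tests.

Run the algorithm on $g_0$. By (1), all $M$ queried tests satisfy $|\langle b,y_1\rangle|<q/6$, except with probability $2Me^{-q/72}$. In that case its run on $g_b$ is identical. ∎

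### Proof of Lemma 2

Let $E_j=W(x_j)\setminus W(x_{j+1})$. Take $y\in E_j$ and $i\le j$. The convex set $W(y)$ contains $x_{j+1}$ but not $x_j$, and $x_j\in[x_i,x_{j+1}]$. So it does not contain $x_i$. This proves
$$E_j\subseteq W(x_i)\qquad\text{for all }i\le j.$$
For $i<j$ we get $E_j\subseteq W(x_{i+1})$, which is disjoint from $E_i$. Thus the sets $E_j$ are pairwise disjoint, and
$$S_i:=\sum_{j=i}^{k-1}\operatorname{vol}E_j\le\operatorname{vol}W(x_i)\le\frac{\operatorname{vol}E_i}{\gamma}.$$
It follows that $S_{i+1}=S_i-\operatorname{vol}E_i\le(1-\gamma)S_i$. Since $S_0\le1$,
$$\operatorname{vol}W(x_{k-1})\le S_{k-1}/\gamma\le(1-\gamma)^{k-1}/\gamma.\qquad∎$$

### Proof of Lemma 3

For each $s\in[0,1]\cap2^{-J}\mathbb Z$, define
$$K_s=K\cap W(a_s),\qquad K_s^\circ=\{p:B(p,\lambda r)\subseteq K_s\}.$$
These at most $2^{J+2}$ sets are fixed before $Q$ is drawn. By Hoeffding's inequality, the fraction of $Q$ in each of them is within $0.05$ of its relative volume in $K$, except with probability $2^{J+3}e^{-\lambda/200}\le\rho^4$. Assume this event, and let $s$ be the parameter chosen by the algorithm.

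(1) Since $s$ is supported, $\operatorname{vol}K_s\ge0.7\operatorname{vol}K$. By Lemma 1(3),
$$\operatorname{vol}(K_s\setminus K_s^\circ)\le2d^2\lambda r\le0.1\rho^{230d^2}\le0.1\operatorname{vol}K.$$
So $K_s^\circ$ has relative volume at least $0.6$ and contains some $p\in Q$. The point $z'$ is a convex combination of points of $K_s$, with weight at least $1/\lambda$ on $p$. Convexity of $K_s$ gives $B(z',r)\subseteq K_s=K'$.

(2) If $a'\ne b$, then $s''=s+2^{-J}$ is unsupported. Put $a''=a_{s''}$. Some member of $Q$ beats $a'$ but not $a''$, and $\operatorname{vol}K_{s''}\le0.8\operatorname{vol}K$. Inequality (2) follows from $K'\subseteq K_{s''}\cup(W(a')\setminus W(a''))$. ∎

### Proof of Lemma 4

Centrality is invariant under affine maps, so for the first claim we may assume that $D$ has mean zero and identity covariance. Then $\mathrm E\|c\|^2=n/\lambda\le10^{-6}$. By Markov's inequality, $\|c\|\le0.06$ except with probability $1/3600$.

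If $C$ is convex and $c\notin C$, there is a closed halfspace containing $c$ whose interior misses $C$. By Theorem 2, this halfspace contains at least a fraction $1/e-0.06>0.3$ of $D$. So $c$ is central.

For the second claim, condition on all points but one. Then $c$ is uniform on a translate of $D/\lambda$, which has volume at least $\lambda^{-d}\operatorname{vol}D$. ∎

### Proof of Lemma 5

Lemma 1(2) gives $\operatorname{vol}\{|\varphi|\le\sigma\}\le2d\sigma/\rho$. It remains to treat $\psi$.

Choose $x^*$ with $\varphi(x^*)\ge\rho$, and put $\theta=4\sigma/\rho<1$. Suppose that $\psi(c)\ge-\tau$, attained at $p=(1-s)a+sc$. Then
$$s\ge\|p-a\|\ge\varphi(p)-\varphi(a)\ge\sigma-\tau\ge\sigma/2.$$
Let $c'=(1-\theta)c+\theta x^*$, and set
$$s'=\frac{s}{1-\theta+s\theta}\in[s,1],\qquad\omega=s'\theta.$$
Comparing the coefficients of $c$ and $x^*$ shows that
$$(1-s')a+s'c'=(1-\omega)p+\omega x^*.$$
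The left side lies on $[a,c']$. By concavity of $\varphi$,
$$\psi(c')\ge-(1-\omega)\tau+\omega\rho>-\tau+\frac\sigma2\,\theta\rho=\tau.$$
So the contraction towards $x^*$ maps $\{\psi\ge-\tau\}$ into $\{\psi>\tau\}$. By (4), $\operatorname{vol}\{|\psi|\le\tau\}\le4d\sigma/\rho$. ∎

### Proof of Lemma 6

Put $V=\rho^{30d^2}$. For a design $x$ with $\varphi(x)\le-\tau^2$, apply Lemma 1 to $f=-u(x,\cdot)$ with $\alpha=\tau^2=\rho^{28d}$. The first part gives
$$\operatorname{vol}W(x)\ge V.\tag{5}$$
If also $\|x''-x\|\le2^{-J}$, then every $y\in W(x)\setminus W(x'')$ satisfies $|u(x,y)|\le2^{-J}$. The second part therefore gives
$$\operatorname{vol}\big(W(x)\setminus W(x'')\big)\le2d\,2^{-J}/\tau^2\le2d\rho^{32d^2}\le V/20.\tag{6}$$

*The tests stay engaged.* Let $a=x_0,x_1,\dots$ be the successive champions. They lie on $[a,c]$ in this order. By (5), $\operatorname{vol}W(x_0)\ge V$. By induction using Lemma 3(1), the current ancestor satisfies $B(w,r)\subseteq W(x_i)$, and
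$$\operatorname{vol}W(x_i)\ge0.7^iV\ge2^{-k}V=\rho^{230d^2}.$$
Hence every generation of the phase satisfies the hypotheses of Lemma 3, and so also its conclusions. If the champion reaches $c$, we are done. Assume now that all $k$ generations end short of $c$.

*Some champion is nearly perfect.* Suppose that $\varphi(x_j)\le-\tau^2$ for all $j\le k$. Then (2), (5) and (6) give, for every $i<k$,
$$\operatorname{vol}\big(W(x_i)\cap W(x_{i+1})\big)\le0.8\operatorname{vol}W(x_i)+V/20\le0.85\operatorname{vol}W(x_i).$$
Apply Lemma 2 with $\gamma=0.15$. Since $0.85^5<1/2$,
$$\operatorname{vol}W(x_{k-1})<2^{3-(k-1)/5}\le V,$$
which contradicts (5). Therefore $\varphi(x_j)>-\tau^2$ for some $j\le k$.

*The output is perfect.* We now have $\psi(c)>-\tau$. Since $c$ is not degenerate, $\psi(c)>\tau$. Write $p(s)=a+s(c-a)$ and $x_i=p(s_i)$, and choose $s^*\in[0,1]$ with $\varphi(p(s^*))>\tau$.

By Lemma 3(2) for the last generation, some test $y$ beats $x_k$ but is beaten by a design $x''\in[x_k,c]$. The perfect design $p(s^*)$ also beats $y$. If $s^*\le s_k$, then $x_k\in[p(s^*),x'']\subseteq W(y)$, a contradiction. So $s_j\le s_k<s^*$, and concavity gives $\varphi(x_k)>-\tau^2$.

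Since $y$ beats $x_k$, we also have $\varphi(x_k)\le0$. The Lipschitz condition then gives $\tau<s^*-s_k\le1$. Consequently
$$x_k+\tau(c-a)=(1-\theta)x_k+\theta p(s^*),\qquad\text{where }\theta=\frac{\tau}{s^*-s_k}\in[\tau,1).$$
This point lies in $\mathcal X$, so the algorithm returns it. Its $\varphi$-value exceeds $-\tau^2+\theta\tau\ge0$, so it is perfect. ∎

### Proof of Lemma 7

We have $D\subseteq W(y^+)$, and by (3) the hypotheses of Lemma 3 hold. This gives $B(z',r)\subseteq D'$.

If $y=w$, then $W(y)$ is a convex set that does not contain $c$. Centrality gives $\operatorname{vol}D'\le0.7\operatorname{vol}D$.

If $y\ne w$, take $y''$ from Lemma 3(2). Every $x\in W(y)\setminus W(y'')$ satisfies $|u(x,y)|\le2^{-J}$, and $\max_xu(x,y)\ge v\ge\rho$. By (2), Lemma 1(2) and (3),
$$\operatorname{vol}D'\le0.8\operatorname{vol}D+2d\,2^{-J}/\rho\le0.85\operatorname{vol}D.\qquad∎$$

### Proof of Theorem 5

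The algorithm calls Spread at most $T(k+2)=O(d^3\ell^2)$ times. Each membership query costs at most $T+1$ evaluations, and each generation uses $O(J\lambda)$ further evaluations. Since $\log(1/r)=O(d^2\ell)$, Theorem 1 gives the runtime bound.

Call a round *sound* if it begins with
$$\varphi(x)\le-\sigma,\qquad B(w,r)\subseteq W(x),\qquad B(z,r)\subseteq D.$$
The first round is sound by Definition 2. We exclude four events, using $T(k+2)\le\lambda^2\le\rho^{-2}$.

1. *Sampling error.* Each call of Spread with $B(z,r)\subseteq K$ can be coupled to independent uniform samples, with error probability at most $\lambda\beta\le\rho^4$. The total is at most $\rho^2$. The remaining estimates refer to the process with exact samples.
2. *Some generation is bad.* By Lemma 3, this has probability at most $\rho^2$.
3. *Some sound round has a degenerate target.* By Lemmas 4 and 5 and by (3), this has probability at most $T\rho^{-4d}\cdot6d\sigma/\rho\le6dT\rho^2$.
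4. *At least $T/2$ sound rounds have non-central targets.* Lemma 4 holds conditionally on the past. A union bound over sets of rounds gives probability at most $2^T3600^{-T/2}=30^{-T}$.

Since $\rho\le1/(10^6d^2\ell)$, these probabilities sum to less than $\rho$. Assume that none of the events occurs.

By Lemma 6, a sound round either returns a perfect design, or reaches $x=c$ with $B(w,r)\subseteq W(c)$. In the second case $\varphi(c)\le0$, and non-degeneracy gives $\varphi(c)<-\sigma$. Together with Lemma 7, this makes the next round sound.

Suppose that no round returns a perfect design. Then all $T$ rounds are completed, and at least $T/2$ of them have central targets. By Lemma 7, the final set $D$ satisfies
$$\operatorname{vol}D\le0.85^{T/2}<2^{-T/10}=\rho^{3d},$$
which contradicts (3). ∎

### Proof of Corollary 1

(1) Definition 2 is symmetric under exchanging the sides. One of the two games has value at least $\rho$, so the corresponding output is perfect with probability at least $1-\rho$.

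(2) By symmetry, assume $v\ge\rho$. Draw uniform pairs until both outcomes have appeared, which takes at most $2/p_0$ draws in expectation. The first pair with each outcome is uniform on a subset of $\mathcal X\times\mathcal Y$ of volume at least $p_0\rho^{4d}\ge\rho^{4d+1}$.

Put $\eta=\rho^{8d}$. Applying Lemma 1(2) to $u(\cdot,y)$ for each $y$ shows that the pairs with $|u|\le\eta$ have volume at most $2d\eta/\rho$. By Lemma 1(3), the pairs with $B(x,\eta)\not\subseteq\mathcal X$ or $B(y,\eta)\not\subseteq\mathcal Y$ have volume at most $4d^2\eta$. So the two pairs fail to form an $\eta$-start with probability at most
$$12d^2\eta/\rho^{4d+2}\le\rho.$$
Now apply part (1) with $\eta$ in place of $\rho$. Each independent attempt succeeds with probability at least $1-2\rho$, so the expected number of attempts is at most $2$. ∎

### Proof of Theorem 6

Let $V=\rho^{30d^2}$, and follow the run until some champion $x$ has $\operatorname{vol}W(x)<V$. Such a champion proves the theorem, since $\operatorname{vol}\mathcal Y\ge\rho^{2d}$. The runtime bound is that of Theorem 5.

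Call a round sound if it begins with $B(w,r)\subseteq W(x)$ and $B(z,r)\subseteq D$. Exclude events 1, 2 and 4 from the proof of Theorem 5. Their estimates use only convexity, and their total probability is less than $\rho$.

Suppose that every champion has $\operatorname{vol}W(x)\ge V$. We always have $\operatorname{vol}D\ge\rho^{3d}\ge V$, because $D$ contains the perfect designs. By induction using Lemma 3(1), every round is sound and every generation satisfies the conclusions of Lemma 3. The last term of (2) is at most $2^{-J}/\rho\le V/20$. Thus every generation that stops short of its target has $\operatorname{vol}K'\le0.85\operatorname{vol}K$.

If some Phase 1 did not reach its target, Lemma 2 would give $\operatorname{vol}W(x_{k-1})<V$. So all $T$ rounds are completed. Each round with a central target multiplies $\operatorname{vol}D$ by at most $0.85$, by centrality if $y=w$ and by the previous paragraph otherwise. Hence the final volume is at most $0.85^{T/2}<\rho^{3d}$, a contradiction. ∎
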